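# Worst-Case Filter Stability via Multi-Step Dobrushin Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** McDonald and Yüksel obtained exponential filter stability from the one-step Dobrushin coefficients of the transition and measurement kernels. For a Markov chain, using the $m$-step coefficient instead multiplies the forgetting time by $m$. We study the corresponding cost for a filter, in expected total variation. Fix a sensor that either has finite alphabets or is Gaussian with bounded amplitude, and whose output depends on its input. Over controlled models whose $m$-step open-loop coefficients are at least a fixed $d>0$, the longest forgetting time is $\exp((\mathsf U+o(1))m)$, where $\mathsf U$ is the zero-rate sphere-packing exponent of the sensor. Without control, the exponent lies between the largest Bhattacharyya and Chernoff distances of the sensor. These agree for Gaussian and pairwise symmetric sensors. The lower bounds use finite models that, in open loop, forget their initial state exactly in $m$ steps. For $m=2$, stability under all policies is guaranteed when $d+2\delta(Q)>2$, where $\delta(Q)$ is the coefficient of the measurement kernel, and can fail below this line.

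## 1 Introduction

A filter is stable if the observations eventually remove the effect of a wrong prior. McDonald and Yüksel [11] proved that the expected filter error contracts by the factor $(1-\delta(T))(2-\delta(Q))$, where $\delta$ denotes the Dobrushin coefficient, $T$ the transition kernel and $Q$ the measurement kernel. Their argument carries over to controlled models, uniformly over policies.

This criterion says nothing when $\delta(T)=0$, as happens for delay lines and many sparse chains. The usual remedy for Markov chains is to pass to $T^m$, since every uniformly ergodic chain has $\delta(T^m)>0$ for some $m$. We ask how far the filtering result can be extended in this direction.

The extension is possible, but even for one fixed noisy sensor it costs a factor exponential in $m$. We construct models that attain the exponent of the upper bound: without control for Gaussian and pairwise symmetric finite sensors, and with control for every finite sensor. The two exponents differ in general. Feedback can even destroy stability in a model that is exponentially stable under every fixed control sequence.

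### 1.1 Notation and Preliminaries

The state, measurement and action spaces $\mathcal X,\mathcal Y,\mathcal U$ are Polish. Under a prior $\mu$ and a policy $\gamma$,
$$X_0\sim\mu,\qquad Y_n\sim Q(\cdot|X_n),\qquad U_n=\gamma_n(Y_{[0,n]}),\qquad X_{n+1}\sim T_{U_n}(\cdot|X_n).$$
A model is *control-free* if it has one action. We suppress $\gamma$ from the law $P^\mu$ and from the filter $\pi_n^\mu=P^\mu(X_n\in\cdot\,|Y_{[0,n]})$. The total variation distance $\|\cdot\|$ takes values in $[0,2]$, and $D$ denotes relative entropy. We write $[M]=\{1,\dots,M\}$.

**Definition 1.1.** The *overlap* of two measures $P,P'$ is the mass of $P\wedge P'$. The Dobrushin coefficient $\delta(K)$ is the infimum over $x,x'$ of the overlap of $K(\cdot|x)$ and $K(\cdot|x')$. We set
$$\delta_m(T)=\inf_{u_1,\dots,u_m}\delta(T_{u_1}\cdots T_{u_m}).$$

This is non-decreasing in $m$, and equals $\delta(T^m)$ in a control-free model.

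**Definition 1.2.** The *forgetting time* of a model is
$$\tau=\inf\Big\{t>0:\ \sup_n e^{n/t}\Delta_n<\infty\Big\},\qquad \Delta_n=\sup_\gamma\sup_{\mu\ll\nu}E^\mu\|\pi_n^\mu-\pi_n^\nu\|.$$

Contraction by $\alpha$ at each step, as in [11], implies $\tau\le1/\log(1/\alpha)$. Our lower bounds therefore apply to that notion of stability too.

**Definition 1.3.** A *sensor* is a family $W=(W_a)_{a\in\mathcal A}$ of laws on $\mathcal Y$, not all equal. Throughout, it is either *finite*, meaning that $\mathcal A$ and $\mathcal Y$ are finite, or *Gaussian*, meaning that $\mathcal A=[-q,q]$ and $W_a=N(a,\sigma_q^2)$. A model *uses* $W$ if $Q(\cdot|x)=W_{h(x)}$ for some measurable $h$.

For $d\in(0,1]$, let $\tau_m^{\rm c}(W,d)$ be the supremum of $\tau$ over models that use $W$ and have $\delta_m(T)\ge d$. Let $\tau_m^0(W,d)$ be the same supremum over control-free models. The size of the state space is not restricted.

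Section 2 reviews related work. Section 3 treats control-free models and Section 4 controlled ones. Section 5 realizes the lower bound in the scalar Gaussian systems of [11].

## 2 Literature Review

Kaijser's example [9] shows that an ergodic signal can have an unstable filter when the measurements are noiseless. With non-degenerate measurements, van Handel [17] proved that ergodicity in total variation does pass to the filter, without giving a rate.

For primitive finite chains with positive likelihoods, rates follow from random matrix products [1, 10]. The general bounds obtained this way deteriorate exponentially in the index of primitivity. A factor of the same kind appears in the recent duality theory of Mehta [12]. We know of no earlier work that determines the true exponent for a fixed sensor, with or without feedback. Dobson, Jog and Shiu [6] give an example of slow forgetting, but their signal has a component that never changes.

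Boyen and Koller [3] showed that the expected relative entropy between two filters contracts by $1-\delta(T)$. Our upper bounds apply their argument to blocks of time. It rests on the following inequality, valid for every Markov kernel $K$ [4]:
$$D(K\mu\|K\nu)\le(1-\delta(K))\,D(\mu\|\nu).\tag{2.1}$$

The construction closest to ours is that of Rebeschini and van Handel [13]. They observe products of spins at infinitely many sites in each time step, and use a Peierls argument to show that a global sign is remembered when the noise is small. We borrow the hidden sign and the contour method, counting contours as in the decoding analysis of [5]. Our model has one measurement per step and works at every noise level. To make sign changes rare while keeping finite dependence, we use the sliding-window extremum of [14].

The controlled construction uses zero-rate list decoding. The relevant channel exponents are due to Shannon, Gallager and Berlekamp [16] and Blinovsky [2], and the zero-error case to Elias [7]. Girardi et al. [8] identified the large-list limit with the zero-rate sphere-packing exponent, which they call *umlaut information*. We prove the coding estimate that we need. Our contribution is the control system that turns it into slow forgetting, and the matching converse.

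## 3 Main Result

**Definition 3.1.** For a sensor $W$, with $R$ ranging over laws on $\mathcal Y$, set
$$\mathsf B=\sup_{a,b}\Big(-\log\int\sqrt{dW_a\,dW_b}\Big),$$
$$\mathsf C=\sup_{a,b}\inf_R\max\{D(R\|W_a),D(R\|W_b)\},\qquad \mathsf U=\inf_R\sup_aD(R\|W_a).$$

These are the Bhattacharyya, Chernoff and zero-rate sphere-packing exponents. The sum $D(R\|W_a)+D(R\|W_b)$ is minimized by $R\propto\sqrt{W_aW_b}$, with value $-2\log\int\sqrt{dW_adW_b}$. Hence $\mathsf B\le\mathsf C\le\min(2\mathsf B,\mathsf U)$.

**Example 3.1 (Finite Sensors).** Call $W$ *pairwise symmetric* if each pair $W_a,W_b$ is exchanged by a permutation of $\mathcal Y$. The two divergences then agree at the minimizer above, so $\mathsf B=\mathsf C$.

For instance, let $\mathcal A=\mathcal Y=[3]$, with $W_a(a)=\varepsilon$ and $W_a(y)=(1-\varepsilon)/2$ for $y\ne a$. Then
$$\mathsf B=\mathsf C=-\log\Big(\frac{1-\varepsilon}2+\sqrt{2\varepsilon(1-\varepsilon)}\Big),\qquad \mathsf U=\frac13\log\frac4{27\varepsilon(1-\varepsilon)^2}.$$
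As $\varepsilon\to0$, the first exponent tends to $\log2$ and the second diverges.

**Example 3.2 (Gaussian Sensors).** The pair $a=q$, $b=-q$ and the law $R=N(0,\sigma_q^2)$ show that $\mathsf B=\mathsf C=\mathsf U=q^2/(2\sigma_q^2)$.

We begin with upper bounds. Choose an action $u_0$ and measurable rules $u_j(y_{[1,j]})$ for $1\le j<m$. The resulting kernel from $X_0$ to $(Y_{[1,m-1]},X_m)$ is called a *block kernel*.

**Lemma 3.2.** *If every block kernel satisfies $\delta(K)\ge\epsilon>0$, then $\tau\le2m/\epsilon$.*

*Proof.* We may assume $\epsilon<1$. Append $Y_m$ to the output of each block kernel, which does not decrease its coefficient. Consider the model with the measurement $Y_0$ omitted, and let $\Delta_n'$ be its worst expected error. Conditioning on $Y_0$ gives $\Delta_n\le\Delta_n'$.

By (2.1) and the chain rule, $E^\mu D(\pi_n^\mu\|\pi_n^\nu)$ is non-increasing and contracts by $1-\epsilon$ over each block. With $k=\lfloor n/m\rfloor$, Pinsker's inequality gives
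$$E^\mu\|\pi_n^\mu-\pi_n^\nu\|\le\sqrt{2(1-\epsilon)^kD(\mu\|\nu)}.\tag{3.1}$$

It remains to remove the dependence on the priors. Let $n\ge m$ and let $K$ be the first block kernel. Given a law $\rho\ll K\nu$ for $(Y_{[1,m]},X_m)$, continue the system up to time $n$ and put
$$F(\rho)=E^\rho\|\pi_n^\rho-\pi_n^\nu\|=\big\|P^\rho(dy_{[1,n]},dx_n)-P^\rho(dy_{[1,n]})\,\pi_n^\nu(dx_n)\big\|.$$
The second expression shows that $F$ is convex. Conditioning on $Y_{[1,m]}$, and using (3.1), Jensen's inequality and the chain rule, we get
$$F(\rho)\le\Delta'_{n-m},\qquad F(\rho)\le\sqrt{2(1-\epsilon)^{k-1}D(\rho\|K\nu)}.$$

The measures $K\mu$ and $K\nu$ overlap by at least $\epsilon$. Thus $K\mu=\epsilon\rho+(1-\epsilon)\rho'$ for laws $\rho\le K\nu/\epsilon$ and $\rho'\ll K\nu$. With $c=\sqrt{2\log(1/\epsilon)}$, convexity yields
$$\Delta_n'\le(1-\epsilon)\Delta_{n-m}'+\epsilon c(1-\epsilon)^{(k-1)/2}.$$
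Since $\sqrt{1-\epsilon}\le1-\epsilon/2$, induction on $k$ gives $\Delta_n'\le(2+2c)(1-\epsilon)^{(k-1)/2}$. ∎

**Lemma 3.3.** *In a control-free model with $\delta(T^m)\ge d$, the block kernel satisfies $\delta(K)\ge d\,\delta(Q)^{m-1}$. If the model uses a sensor with $\mathsf C<\infty$, then also*
$$\delta(K)\ge\tfrac d2\exp\big(-m\mathsf C-2\sqrt{mv}\big),$$
*where $v<\infty$ depends only on the sensor.*

*Proof.* Couple signal paths $X,X'$ from two initial states so that $X_m=X_m'$ with probability at least $d$. Given the paths, the two laws $P,P'$ of the measurements are product measures. It suffices to bound their overlap, which is at least $\delta(Q)^{m-1}$.

For the second bound, choose $R_j$ with relative entropy at most $\mathsf C$ with respect to both $W_{h(X_j)}$ and $W_{h(X_j')}$. For a finite sensor, fix one choice for each pair of letters. For a Gaussian sensor, take $N(0,\sigma_q^2)$. In both cases the log-likelihood ratios have variance under $R_j$ at most some $v=v(W)$.

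Let $G=\bigotimes_jR_j$ and $z=m\mathsf C+2\sqrt{mv}$. By Chebyshev's inequality, $dG/dP$ and $dG/dP'$ are both at most $e^z$ on a set of $G$-probability at least $1/2$. On that set $P\wedge P'\ge e^{-z}G$. ∎

We turn to lower bounds. A finite-state model has a *hidden sign* if there is an involution $x\mapsto\bar x$ that commutes with every $T_u$ and leaves $Q(\cdot|x)$ unchanged, together with a function $s:\mathcal X\to\{\pm1\}$ satisfying $s(\bar x)=-s(x)$. We write $S_n=s(X_n)$.

**Lemma 3.4.** *In a model with a hidden sign, let $\nu$ be invariant under the involution and let $\mu=\nu(\cdot\,|s=1)$. For every policy and every $\{\pm1\}$-valued function $\hat S_n$ of $Y_{[0,n]}$,*
$$E^\mu\|\pi_n^\mu-\pi_n^\nu\|\ge E^\nu[\hat S_nS_0S_n].$$

*Proof.* By symmetry $\pi_n^\nu(s)=0$, so the left side is at least $E^\mu[\hat S_n\pi_n^\mu(s)]=E^\mu[\hat S_nS_n]$. Now use $d\mu/d\nu=1+s$ and $E^\nu[\hat S_nS_n]=0$. ∎

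The next lemma rules out cancellation among errors over long times. Its induction is in the style of proofs of the Lovász local lemma; see [15].

**Lemma 3.5.** *Let $\chi_1,\dots,\chi_k$ be random signs that are 1-dependent, meaning that $(\chi_i)_{i<j}$ and $(\chi_i)_{i>j}$ are independent for each $j$. If $P(\chi_j=-1)\le p\le1/36$ for all $j$, then $E\prod_j\chi_j\ge(1-4p)^k$.*

*Proof.* Put $z_n=E\prod_{j\le n}\chi_j$ and $z_0=z_{-1}=1$. Expand the product of the factors $1-2\cdot\mathbf 1\{\chi_j=-1\}$, and group the terms by the maximal run of indicators ending at $n$. This gives
$$z_n=z_{n-1}+\sum_{i=1}^n(-2)^iP(\chi_{n-i+1}=\dots=\chi_n=-1)\,z_{n-i-1}.$$
Suppose that $z_j\ge(1-4p)z_{j-1}>0$ for $0\le j<n$. Then $0<z_{n-i-1}\le(3/2)^iz_{n-1}$. The terms with $i$ even are non-negative. For $i$ odd, the probability is at most $p^{(i+1)/2}$. Therefore
$$\frac{z_n}{z_{n-1}}\ge1-\sum_{i\text{ odd}}3^ip^{(i+1)/2}=1-\frac{3p}{1-9p}\ge1-4p.\qquad∎$$

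**Theorem 3.6.** *Let $W_+,W_-$ be two laws on $\mathcal Y$, and let $\beta=\int\sqrt{dW_+dW_-}<\theta<1$. There is an integer $r=r(\beta,\theta)$ such that the following holds for all large $m$, with $N_0=\lfloor\theta^{-(m-r)}\rfloor$. There is a finite-state control-free model with measurement laws $W_\pm$ and $\delta(T^m)=1$ for which*
$$E^\mu\|\pi_n^\mu-\pi_n^\nu\|\ge(8/9)^{\lfloor n/N_0\rfloor}\qquad\text{for all }n\ge N_0.$$
*Here $\nu$ is the stationary law, which is uniform, and $\mu\le2\nu$. In particular, $\tau\ge N_0$.*

*Proof.* **Step 1: the model.** We choose $r$ in Step 4. Put $\ell=m-r$, and take $m$ so large that $\ell\ge2$ and $N_0\ge\ell^2+m$. Let $M=80(2N_0+r)^2$. Let $\xi_n=(V_n,\zeta_n)$ be independent and uniform on $[M]\times\{\pm1\}$. The signal is the shift register $X_n=\xi_{[n-m+1,n]}$, so $\delta(T^m)=1$.

Define $S_n=\zeta_j$, where $j$ is the last index maximizing $V_j$ over $[n-r+1,n]$. The sensor input is
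$$H_n=S_{n-\ell}S_n,\qquad Y_n\sim W_{H_n}.$$
Both $S_n$ and $H_n$ are functions of $X_n$. Reversing all the $\zeta_j$ shows that $S_n$ is a hidden sign.

For $N_0\le N\le2N_0$ we will estimate $S_0S_N$ from $Y_{[\ell,N]}$ with error probability at most $1/40$ under $P^\nu$. In Steps 2–4 we take the $V_j$ uniform on $(0,1)$ instead, and prove the bound $1/80$. This suffices, because the $N+r$ relevant values $\lceil MV_j\rceil$ are distinct except with probability at most $1/80$.

**Step 2: sign changes are sparse.** Put $\sigma_n=S_{n-1}S_n$ and $\lambda=r^{-1/4}$. We claim that for every finite set $J$,
$$E\prod_{n\in J}\lambda^{\sigma_n}\le(2\lambda)^{|J|}.\tag{3.2}$$
Let $I_n$ and $I_n'$ indicate that the maximum of $V$ over $[n-r,n]$ is attained at $n$ and at $n-r$, respectively. If $I_n=I_n'=0$, then $\sigma_n=1$.

Split $J$ into clusters at its gaps larger than $r$. Different clusters involve disjoint sets of variables. If $I_n=1$ throughout a cluster with first element $n_1$, then every element of the cluster is a record time of the sequence $V_{n_1-r},V_{n_1-r+1},\dots$. Record events are independent, and each of these has probability at most $1/(r+1)$. Hence $E\prod_{n\in J}I_n\le r^{-|J|}$ for every $J$. Expanding the product gives
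$$E\prod_{n\in J}r^{I_n}\le E\prod_{n\in J}(1+rI_n)\le2^{|J|}.$$
The same bound holds for $I'$ by time reversal. Since $\lambda^{\sigma_n}\le\lambda\,r^{I_n/2}r^{I_n'/2}$, the Cauchy–Schwarz inequality proves (3.2).

**Step 3: the estimator.** Form a graph on the vertices $1,\dots,N+\ell$ with two kinds of labelled edges:

- a *long* edge $\{n,n+\ell\}$ labelled $\sigma_n$, for $1\le n\le N$;
- a *short* edge $\{n,n+1\}$ labelled $H_n$, for $\ell\le n\le N$.

Call the vertices $\ell+1,\dots,N$ *inner*. The other vertices form a left and a right boundary interval, each with $\ell$ vertices. At an inner vertex $n$, the incident labels satisfy $\sigma_{n-\ell}\sigma_nH_{n-1}H_n=1$.

Call a labelling $(\hat\sigma,\hat H)$ by signs *admissible* if it satisfies this constraint at every inner vertex. Let $g_\pm$ be densities of $W_\pm$ with respect to a common measure. Choose an admissible labelling that maximizes
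$$\prod_{n=\ell}^Ng_{\hat H_n}(Y_n)\prod_{n=1}^N\lambda^{-\hat\sigma_n},$$
and estimate $S_0S_N=\prod\sigma_n$ by $\prod\hat\sigma_n$. The maximum is almost surely positive, since the true labelling is admissible.

Suppose the estimate is wrong. The wrongly labelled edges then include an odd number of long edges, and have even degree at every inner vertex. They decompose into edge-disjoint trails (walks with no repeated edge), each of which is closed or has both ends on the boundary. One of these trails, $\Gamma$, has an odd number of long edges.

Correcting the labels on $\Gamma$ preserves admissibility. By maximality,
$$\prod_{\text{short edges of }\Gamma}\frac{g_{-H_n}(Y_n)}{g_{H_n}(Y_n)}\ \prod_{\text{long edges of }\Gamma}\lambda^{2\sigma_n}\ge1.$$
Fix a trail with $i$ short and $j$ long edges, and apply Markov's inequality to the square root of this product. Given the signal, each short edge contributes a factor $\beta$ to the expectation. By (3.2), the displayed event has probability at most $\beta^i(2\lambda)^j$. We call this number the *weight* of the trail.

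**Step 4: counting trails.** Consecutive short steps of a trail all go in the same direction. Put $z=\beta/\theta<1$ and $A=1+2\sum_{i\ge1}z^i$. Consider the trails that start at a given vertex, contain a long edge, and have at least $k$ edges. Their total weight is at most $\eta\theta^k$, where
$$\eta=\sum_{j\ge1}(4\lambda/\theta)^jA^{j+1}.$$
As $r\to\infty$ we have $\eta\to0$. Fix $r\ge2$ such that $\eta\,(3+4/(1-\theta))\le1/80$.

The long steps of $\Gamma$ are odd in number, so their total displacement is a non-zero multiple of $\ell$. There are three cases.

1. If $\Gamma$ is closed, it has at least $\ell$ short edges.
2. If $\Gamma$ joins the two boundary intervals, it has at least $(N+1-\ell)/\ell\ge\ell$ edges.
3. If $\Gamma$ starts at the $i$th vertex of a boundary interval and ends in the same interval, it has at least $\min(i,\ell+1-i)$ short edges.

The error probability is therefore at most
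$$\eta\Big((N+\ell)\theta^\ell+4\sum_{k\ge1}\theta^k\Big)\le\eta\Big(3+\frac4{1-\theta}\Big)\le\frac1{80}.$$

**Step 5: long times.** Given $n\ge N_0$, put $k=\lfloor n/N_0\rfloor$. Choose $0=t_0<\dots<t_k=n$ with all gaps in $[N_0,2N_0]$. Apply the estimator on each interval, and let $\hat S_n$ be the product of the estimates.

Then $\hat S_nS_0S_n=\prod_j\chi_j$, where $\chi_j=-1$ exactly when the $j$th estimate is wrong. The sign $\chi_j$ depends only on the variables $\xi_t$ and the channel noise at times $t\in(t_{j-1}-m,t_j]$. These signs are thus 1-dependent. Lemma 3.4 and Lemma 3.5 with $p=1/36$ finish the proof. ∎

**Corollary 3.7.** *For every finite or Gaussian sensor and every $d\in(0,1]$,*
$$\mathsf B\le\liminf_{m\to\infty}\frac{\log\tau_m^0(W,d)}m\le\limsup_{m\to\infty}\frac{\log\tau_m^0(W,d)}m\le\mathsf C.$$
*For Gaussian and pairwise symmetric finite sensors, the limit exists and equals $\mathsf B$.*

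*Proof.* The upper bound follows from Lemmas 3.2 and 3.3. For the lower bound, apply Theorem 3.6 to a pair of laws attaining $\mathsf B$, and let $\theta\downarrow\beta$. ∎

**Remark 3.1.** It is noted in [11] that the Dobrushin bound favours uninformative measurements, and this is traced to a triangle inequality in the proof. For multi-step coefficients the effect is real. Without measurements, the model of Theorem 3.6 forgets its prior at time $m$. With any fixed informative sensor, however noisy, the expected error is still at least $8/9$ at a time exponential in $m$.

## 4 Controlled Case

The proof of Lemma 3.3 couples the signals first and the measurements afterwards. This also works for a control sequence fixed in advance. It fails under feedback, where the signal depends on earlier measurements. We then have to choose the law of the measurements first.

**Lemma 4.1.** *Let $\delta_m(T)\ge d>0$. Every block kernel satisfies*
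$$\delta(K)\ge d-2\big(1-\delta(Q)^{m-1}\big).\tag{4.1}$$
*If the model uses a sensor with $\mathsf U<\infty$, then for some finite $v=v(W)$,*
$$\delta(K)\ge\tfrac d2\exp\big(-m\mathsf U-2\sqrt{mv/d}\big).\tag{4.2}$$

*Proof.* Fix two states $x,x'$. A string $y=y_{[1,m-1]}$ determines $m$ controls. Let $T_y$ be the product of the corresponding transition kernels. For a law $\Theta$ on strings, put
$$G_w(dy,dx_m)=\Theta(dy)\,T_y(dx_m|w),\qquad w\in\{x,x'\}.$$
For every $\Theta$, the measures $G_x$ and $G_{x'}$ overlap by at least $d$.

For (4.1), run the closed-loop system from $x$, and let $\Theta$ be the law of its measurements $Y$. Drive a second signal $\tilde X$ from $w$ with the same controls and independent noise. Then $(Y,\tilde X_m)$ has law $G_w$.

At each time, draw a measurement of $\tilde X_j$ maximally coupled with $Y_j$. All $m-1$ pairs of measurements agree with probability at least $\delta(Q)^{m-1}$. Following the second system until the first disagreement, and then letting it use its own controls, produces a sample from $K(\cdot|w)$. Hence
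$$\tfrac12\|G_w-K(\cdot|w)\|\le1-\delta(Q)^{m-1},$$
and the triangle inequality gives (4.1).

For (4.2), let $R$ attain $\mathsf U$ and take $\Theta=R^{\otimes(m-1)}$. Extend $G_w$ to a law on measurements and whole signal paths. Its density with respect to the closed-loop law from $w$ is $e^Z$, where
$$Z=\sum_{j=1}^{m-1}\log\frac{dR}{dW_{h(X_j)}}(Y_j).$$
Under the extended law, $Y_j$ is independent of $(X_{[1,j]},Y_{[1,j-1]})$. Each summand thus has conditional mean at most $\mathsf U$ and conditional variance at most some $v(W)$.

Put $z=m\mathsf U+2\sqrt{mv/d}$. Chebyshev's inequality for the centred martingale shows that $Z>z$ with probability at most $d/4$. So $K(\cdot|w)\ge e^{-z}G_w'$ for a measure $G_w'\le G_w$ of mass at least $1-d/4$. The measures $G_x'$ and $G_{x'}'$ overlap by at least $d/2$. ∎

Using one law $R$ for all letters may look wasteful. The next theorem shows that nothing is lost in the exponent.

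**Theorem 4.2.** *For every finite or Gaussian sensor and every $d\in(0,1]$,*
$$\lim_{m\to\infty}\frac{\log\tau_m^{\rm c}(W,d)}m=\mathsf U.$$
*For a finite sensor, $\mathsf U=\infty$ exactly when no output has positive probability under every input. In that case, for all large $m$, some finite model using $W$ has $\delta_m(T)=1$ and satisfies $E^\mu\|\pi_n^\mu-\pi_n^\nu\|\ge1$ for all $n$, under some policy and priors $\mu\ll\nu$.*

*Proof.* The upper bound follows from (4.2) and Lemma 3.2. The Gaussian lower bound follows from Corollary 3.7. Let $W$ be finite.

**Step 1: a code.** Let $\mathcal Y_0$ be the set of outputs that are possible under every input. For a law $P$ on $\mathcal A$ and letters $a_1,\dots,a_L$, put
$$\phi(P)=-\log\sum_{y\in\mathcal Y_0}\prod_aW_a(y)^{P(a)},\qquad \psi(a_1,\dots,a_L)=-\log\sum_{y\in\mathcal Y}\prod_{i=1}^LW_{a_i}(y)^{1/L}\ge0.$$
Let $\Psi_L(P)$ be the mean of $\psi$ under $P^{\otimes L}$.

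Suppose that $\mathcal Y_0\ne\emptyset$. Only laws $R$ supported on $\mathcal Y_0$ matter in the definition of $\mathsf U$. The minimax theorem and the Gibbs variational formula give $\mathsf U=\max_P\phi(P)<\infty$. Fix $b\in(0,\mathsf U)$. By continuity, $\phi(P)>b$ for some $P$ with positive rational entries. Once every letter occurs among its arguments, $\psi$ equals $\phi$ of their empirical law. By the law of large numbers and Fatou's lemma, $\Psi_L(P)>b$ for some $L\ge2$.

If $\mathcal Y_0=\emptyset$, then $\mathsf U=\infty$. In this case take $P$ uniform and $L=|\mathcal A|$, so that $\Psi_L(P)=\infty$.

Put $M=2L$ and fix $k\ge1$. Since $P$ is rational, there is an integer $r_0$ with the following property. For every positive multiple $r$ of $r_0$, there are functions $f_0,\dots,f_{r-1}:[M]^k\to\mathcal A$ whose empirical law is the product law $P^{\otimes[M]^k}$. Thus, when $i$ is uniform, the values of $f_i$ at distinct arguments are independent with law $P$. Put $\ell=kr$.

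**Step 2: the model.** The state consists of a sign $S_n$, a register $\xi_{[n-\ell+1,n]}\in[M]^\ell$, the sensor input $A_n\in\mathcal A$, and a counter $c_n\in\{0,\dots,r\}$. An action is a pair $(i,\Lambda)$, where $0\le i<r$ and $\Lambda$ is either an $L$-element subset of $[M]$ (a *list*) or the symbol $*$.

In the transition to time $t$, a uniform letter $\xi_t$ enters the register, $\xi_{t-\ell}$ leaves it, and
$$A_t=f_i(\xi_{t-i},\xi_{t-i-r},\dots,\xi_{t-i-(k-1)r}).$$
The sign and the counter are updated as follows.

- If $\Lambda$ is a list, then $c_t=0$. The sign is kept if $\xi_{t-\ell}\in\Lambda$ and reversed otherwise.
- If $\Lambda=*$, then $c_t=\min(c_{t-1}+1,r)$. The sign is kept if $c_t<r$ and redrawn uniformly otherwise.

Reversing $S_n$ is a symmetry of the model, so $S_n$ is a hidden sign.

We check that $\delta_{\ell+r}(T)=1$. Fix any $\ell+r$ actions. The final register is $\xi_{[r+1,r+\ell]}$, which is uniform. The final sensor input and counter are determined by this register and the last $r$ actions. If those actions all contain $*$, the final sign has just been redrawn. Otherwise, the last list multiplies the sign by a function of some $\xi_j$ with $1\le j\le r$, and the sign does not change afterwards. This multiplier is a fair sign, because $L=M/2$. It is independent of the previous sign and of the final register. In both cases the law of the final state does not depend on the initial state.

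**Step 3: the policy.** Let $\nu$ give a fair sign $S_0$, a register filled with ones, $c_0=0$ and a fixed $A_0$. Let $\mu=\nu(\cdot\,|S_0=1)$.

In the transition to time $t$, use $i=t\bmod r$. Write $\omega_j=\xi_{jr}$. At positive times,
$$A_{jr+i}=f_i(\omega_j,\dots,\omega_{j-k+1}),\qquad0\le i<r.$$
So $\omega_j$ is transmitted during the $k$ rounds of length $r$ that make up $[jr,jr+\ell-1]$, and leaves the register in the next transition. For that transition the policy submits a list for $\omega_j$. In all other transitions it submits $*$. The counter never reaches $r$.

For $j\le0$, use any list containing $1$. For $j\ge1$, the inputs during the $k$ rounds are determined by $w=(\omega_{j-k+1},\dots,\omega_{j+k-1})$. Let $p_w$ be the corresponding product law of the $\ell$ measurements. Score each element of $[M]$ by the largest likelihood $p_w$ among strings $w$ having it as middle entry. Submit $L$ elements with the highest scores.

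**Step 4: errors.** Let $w_1$ be the true string. Suppose the list misses $\omega_j$. Then there are strings $w_2,\dots,w_L$, each at least as likely as $w_1$, such that the middle entries of $w_1,\dots,w_L$ are distinct. For a fixed choice of these strings, this event has probability at most
$$\sum_y\prod_{i=1}^Lp_{w_i}(y)^{1/L}=e^{-\ell\Psi_L(P)}.$$
The equality holds because the sum factorizes over time, and in each round the $L$ strings supply distinct arguments to $f_0,\dots,f_{r-1}$. By a union bound, a list fails with probability at most
$$p=M^{2kL}e^{-\ell\Psi_L(P)}.$$

The sign changes exactly when a list fails. Failure of the $j$th list depends only on the letters $\omega_i$ and the channel noise of the rounds $i$ with $|i-j|<k$. Group the lists into consecutive batches of $2k$, the last possibly shorter. This writes $S_0S_n$ as a product of at most $n$ signs that are 1-dependent, each negative with probability at most $2kp$. For large $r$, Lemmas 3.4 and 3.5 with $\hat S_n=1$ give
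$$E^\mu\|\pi_n^\mu-\pi_n^\nu\|\ge(1-8kp)^n.$$

If $\mathcal Y_0=\emptyset$, then $p=0$ and the filter is unstable. Otherwise,
$$\tau\ge\frac1{16kp}\ge\frac{e^{bkr}}{16kM^{2kL}}.$$
Given $m$, take the largest multiple $r$ of $r_0$ with $(k+1)r\le m$. Then $\delta_m(T)=1$, and the lower limit of $m^{-1}\log\tau$ is at least $bk/(k+1)$. Let $k\to\infty$ and then $b\uparrow\mathsf U$. ∎

We now return to criteria that, like the one in [11], involve only two Dobrushin coefficients. Without control, Lemmas 3.2 and 3.3 show that positivity of both is enough. With feedback there is a threshold.

**Theorem 4.3.** *Let $m\ge2$ and $d,\kappa\in(0,1]$. Consider the controlled models with $\delta_m(T)\ge d$ and $\delta(Q)\ge\kappa$.*

1. *If $\epsilon=d-2(1-\kappa^{m-1})>0$, then all of them have $\tau\le2m/\epsilon$.*
2. *If $\kappa<1/2$, or if $\kappa\ge1/2$ and $d<1-(2\kappa-1)^{m-1}$, then one of them is finite and satisfies $E^\mu\|\pi_n^\mu-\pi_n^\nu\|\ge1$ for all $n$, under the policy $U_n=Y_n$ and some priors $\mu\ll\nu$.*

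*In particular, for $m=2$ stability is guaranteed when $d+2\kappa>2$ and can fail when $d+2\kappa<2$.*

*Proof.* Part 1 follows from (4.1) and Lemma 3.2.

For part 2, choose a rational $\rho\in[1/2,1)$ with $\rho>\kappa$ and $1-(2\rho-1)^{m-1}\ge d$. Choose $M$ such that $\rho M$ is an integer and $(\rho M-1)/(M-1)\ge\kappa$.

The state is $(S_n,\xi_n)\in\{\pm1\}\times[M]$, where the $\xi_n$ are independent and uniform. Measurements and actions are subsets of $[M]$ of size $\rho M$. The measurement $Y_n$ is uniform among those containing $\xi_n$, so $\delta(Q)=(\rho M-1)/(M-1)$. Put $S_{n+1}=S_n$ if $\xi_n\in U_n$, and $S_{n+1}=-S_n$ otherwise.

Under fixed actions, $S_m$ is $S_1$ times $m-1$ independent signs of mean $2\rho-1$, and is independent of $\xi_m$. Hence $\delta_m(T)=1-(2\rho-1)^{m-1}$. Under $U_n=Y_n$ the sign never changes. Apply Lemma 3.4 with $\nu$ uniform and $\hat S_n=1$. ∎

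**Remark 4.1.** No bound $\delta(Q)\ge\kappa$ with $\kappa<1$ works for all $m$, even when $\delta_m(T)=1$. Let $W_a$ be uniform on $[M]\setminus\{a\}$. Every model using this sensor has $\delta(Q)\ge(M-2)/(M-1)$, while $\mathsf U=\infty$. The model in Theorem 4.2 is then unstable under feedback, although it is exponentially stable under every fixed control sequence.

## 5 An Application

The application in [11] concerns the scalar systems
$$x_{n+1}=f(x_n)+N(0,\sigma_t^2),\qquad y_n=g(x_n)+N(0,\sigma_q^2),\tag{5.1}$$
with $f$ and $g$ bounded and measurable. This class already contains the worst case for a Gaussian sensor.

**Corollary 5.1.** *Fix $q,\sigma_t,\sigma_q>0$ and $d\in(0,1]$. Over the systems (5.1) with $|g|\le q$ and $\delta(T^m)\ge d$, with the bound on $f$ unrestricted,*
$$\sup\tau=\exp\Big(\Big(\frac{q^2}{2\sigma_q^2}+o(1)\Big)m\Big).$$

*Proof.* The upper bound is part of Corollary 3.7.

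For the lower bound, take the model of Theorem 3.6 with $W_\pm=N(\pm q,\sigma_q^2)$. Let $T_0$ be its transition matrix, and let $\Pi=T_0^m$ be the matrix with uniform rows. Put $T_1=(1-\epsilon)T_0+\epsilon\Pi$, so that the whole register is redrawn with probability $\epsilon$ at each step. Then $T_1$ has positive entries and $T_1^m=\Pi$.

Choose $\epsilon>0$ with $1/40+2N_0\epsilon\le1/36$. Redrawing preserves the hidden sign and the 1-dependence in Step 5. It adds at most $2N_0\epsilon$ to each error probability there. So the conclusion of Theorem 3.6 holds for $T_1$.

We now embed $T_1$ in (5.1). Number its states $1,\dots,J$ and put $P_i=N(iL,\sigma_t^2)$. Partition $\mathbb R$ into intervals $I_1,\dots,I_J$ according to the nearest point $jL$. The stochastic matrix $G_{ij}=P_i(I_j)$ tends to the identity as $L\to\infty$. For large $L$, therefore, $F=G^{-1}T_1$ is a stochastic matrix with positive entries.

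Lyapunov's theorem states that a finite-dimensional non-atomic vector measure has convex range. It lets us split each $I_j$ into Borel sets $I_{jk}$ with $P_i(I_{jk})=G_{ij}F_{jk}$ for all $i$. Put $\varphi=k$ on $\bigcup_jI_{jk}$. Then $P_i(\varphi=k)=(T_1)_{ik}$.

Let $f=L\varphi$, and let $g(x)=\pm q$ be the sensor input of state $\varphi(x)$. The process $(\varphi(x_n),y_n)$ is then exactly the finite model with matrix $T_1$. The law of $x_{m+1}$ does not depend on $x_0$, so $\delta(T^{m+1})=1$.

Lift the two priors by choosing one point in each level set of $\varphi$. Taking images under $\varphi$ cannot increase total variation, so $\tau\ge N_0$. Replacing $m$ by $m-1$ and letting $\theta\downarrow e^{-q^2/(2\sigma_q^2)}$ completes the proof. ∎

## 6 Conclusion

The Dobrushin approach to filter stability extends to $m$-step coefficients only at an exponential cost. For finite and Gaussian sensors, the worst-case exponent under feedback is the zero-rate sphere-packing exponent. For Gaussian and pairwise symmetric finite sensors, the control-free exponent is the Bhattacharyya exponent.

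Two gaps remain. For other finite sensors, we locate the control-free exponent only in $[\mathsf B,\mathsf C]$, that is, within a factor of two. Theorem 4.3 locates the feedback threshold for $m=2$, without deciding the critical line itself, and its two bounds do not meet for $m\ge3$.
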